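# Formal Approximations of the Transient Distributions of Finite-Buffer Lévy-Driven Queues in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the cost of computing a transient distribution of a finite-buffer Lévy-driven queue to a guaranteed accuracy. The input may be any Lévy process, and the service speed may be any non-decreasing function of the workload. We construct a linear system whose solution gives the distribution function up to a shift $\varepsilon$ in the workload, measured in units of the buffer size, and an error $\delta$ in the probability. Its dimension is $1/\varepsilon$ times a factor which is polylogarithmic in $1/\varepsilon$, $1/\delta$, the time horizon and the rates of the model. If the speed consists of a bounded number of polynomial pieces of bounded degree, the approximation can be computed from the characteristic exponent and the initial characteristic function with a number of bit operations of the same form. Wasserstein error $\varepsilon$ then costs nearly linear time in $1/\varepsilon$. This is optimal up to logarithms, already for the M/G/1 queue.

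## 1 Introduction

A computed probability can be used for verification only if it comes with an error bound. Michel and Siegle [15] obtained such bounds, in the Wasserstein distance, for the transient distributions of queues with one-sided compound Poisson input. Their motivation was cost: transform inversion is available for these queues, but certifying its result is expensive. They name Brownian input, two-sided input and load-dependent server speeds as open cases, and they expect that going beyond Lévy input needs new methods.

This paper asks how much a guarantee has to cost. For a finite buffer, arbitrary Lévy input and non-decreasing piecewise polynomial speeds, the answer is that it costs little more than writing the result down.

As an example, take a server which switches to a higher speed when its workload passes a threshold. The operator wants to certify that, at the end of a long period of heavy traffic, the buffer is more than 90% full with probability at most $10^{-9}$. A Wasserstein bound would have to be smaller than $10^{-9}$ for this purpose, although it hardly matters whether the level is 90% or 90.1%. We therefore treat the tolerance in the workload and the tolerance in the probability separately. The second tolerance and the length of the period enter our cost only through their logarithms.

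### 1.1 Literature review

The closest work is [15]. It uses a Markov chain with step size $\Delta$ in space and time, and its error bound at time $t\ge1$ is of order $t\Delta$, apart from truncation. Accuracy $\varepsilon$ thus takes of the order of $t/\varepsilon$ states and $t^2/\varepsilon$ steps. Running the chain step by step costs at least of the order of $t^3/\varepsilon^2$ operations.

For more general Lévy processes, [16] studies lattice approximations of transition densities, and [3] studies time discretization under two-sided reflection. In both papers the rates depend on the small-scale behavior of the process.

A second line of work describes transient distributions by transforms, which are then inverted numerically [1,8]. Recent results of this type cover finite-capacity queues with Markov-modulated input [12] and threshold models with phase-type jumps [5].

Fast methods are known for the related double-barrier problem under regularity assumptions. The wavelet method of [13] has log-linear cost for strongly elliptic generators with regular kernels. The contour deformations of [6] give very accurate values when the characteristic exponent extends analytically to a cone. A general M/G/1 queue satisfies neither assumption. We are not aware of an earlier method with guaranteed nearly linear cost for all Lévy inputs.

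Several of our ingredients are classical. The duality between reflected and absorbed processes is due to Siegmund [18]; see [4] for the pathwise version with state-dependent speed. Replacing a boundary by a large absorption term is known as volume penalization [2], and exponentially soft boundaries for queues appear in [17]. Energy estimates for Galerkin approximations in norms of analytic functions follow [10]. Our linear algebra builds on the recursion for resolvents of rank-structured matrices in [9], which is formulated in exact arithmetic. Related numerical methods are given in [7,11].

### 1.2 Our contribution

We scale the buffer to size $1$ and prove three results.

- For every Lévy input and every non-decreasing speed, an explicit linear system of dimension $\mathcal O(\varepsilon^{-1}\log^2(H/\varepsilon\delta))$ gives the transient distribution with tolerances $\varepsilon$ and $\delta$ (Theorem 1). Here $H$ bounds the time horizon multiplied by the rates of the model. The implied constant is absolute.
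- If the speed has at most $m$ polynomial pieces of degree less than $m$, the approximation can be computed with $\varepsilon^{-1}(m\log(H/\varepsilon\delta))^{\mathcal O(1)}$ bit operations (Theorem 2). This extends to an infinite buffer for constant speed, bounded initial workload and stable light-tailed input (Corollary 1).
- Describing the result to Wasserstein accuracy $\varepsilon$ takes $\Omega(1/\varepsilon)$ bits in the worst case (Theorem 3).

For finite buffers, this covers the three open cases of [15], provided that the server is faster at the higher load. Our discretized model is not a Markov chain. We first soften the boundaries in a way that can be controlled path by path, and then discretize in frequency. The second step converges exponentially even if the input process has no smoothing effect.

## 2 Preliminaries

### 2.1 Lévy-driven queues with a finite buffer

Let $X$ be a Lévy process, and let $Q_0\in[0,1]$ be independent of $X$. Let the speed $r:[0,1]\to\mathbb R$ be non-decreasing, and extend it to $\mathbb R$ by the constants $r(0)$ and $r(1)$. The workload is the càdlàg process with values in $[0,1]$ which satisfies

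$$Q_s=Q_0+X_s-\int_0^s\rho_u\,du+L_s-U_s. \tag{1}$$

Here $\rho_u$ lies between the left and right limits of $r$ at $Q_u$. The processes $L$ and $U$ start at $0$ and are non-decreasing and càdlàg. The measure $dL$ is carried by $\{u:Q_u=0\}$, and $dU$ by $\{u:Q_u=1\}$. Thus work which does not fit into the buffer is lost. Equation (1) is a Skorokhod problem for a maximal monotone operator, and it determines a unique $Q$ for every càdlàg input path [14].

If $X$ has a jump of size $x>1$, then $U$ jumps by at least $x-1$. Subtracting $x-1$ from both jumps leaves $Q$ unchanged. Jumps below $-1$ are treated in the same way. We therefore assume, without loss of generality, that the jumps of $X$ have been clipped to $[-1,1]$. For the time $t$ of interest, fix a number

$$H\ \ge\ \max\big\{1,\ t\,(|\mathbb E X_1|+\operatorname{Var}X_1+\sup|r|)\big\}.$$

After replacing $X_s$ by $X_{ts}$ and $r$ by $tr$, **we may and do assume $t=1$**, except in Sections 4.2 and 4.3. We write $\psi(k)=\log\mathbb E e^{ikX_1}$ for the characteristic exponent of the normalized process, so that $\operatorname{Re}\psi\le0$. We write $\mu$ for the law of $Q_1$ and $F$ for its distribution function.

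### 2.2 The Wasserstein distance

On the real line, $\mathrm{WD}(\mu,\nu)=\int|F(x)-F_\nu(x)|\,dx$. We call $\nu$ an *$(\varepsilon,\delta)$-approximation* of $\mu$ if

$$F(x-\varepsilon)-\delta\ \le\ F_\nu(x)\ \le\ F(x+\varepsilon)+\delta\qquad(x\in\mathbb R). \tag{2}$$

This implies $|F(x)-F_\nu(x)|\le\delta+F(x+\varepsilon)-F(x-\varepsilon)$. For laws on $[0,1]$, integration gives

$$\mathrm{WD}(\mu,\nu)\le2\varepsilon+\delta. \tag{3}$$

## 3 Discretization with Formal Error Bounds

Fix $\varepsilon,\delta\in(0,\frac12]$ and set

$$w=\frac\varepsilon8,\qquad \Lambda=\Big(\frac{100H}{w\delta}\Big)^4,\qquad h=\frac{w}{2\ln\Lambda},\qquad n=\Big\lceil\frac{2\ln\Lambda}{h}\Big\rceil .$$

The number $\Lambda$ will be an absorption rate, $h$ a smoothing width and $n$ the highest frequency. We have $n=\mathcal O(\varepsilon^{-1}\log^2(H/\varepsilon\delta))$ and

$$e^{-w/h}=\Lambda^{-2},\qquad e^{-hn}\le\Lambda^{-2},\qquad hn\ge1,\qquad \Lambda\ge128H^2n^2. \tag{4}$$

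For the last inequality, put $\gamma=\Lambda^{1/4}\ge800$. Then $Hn\le1.28\,\gamma\ln^2\gamma$ and $\gamma\ge15\ln^2\gamma$, so $\sqrt{128}\,Hn\le\gamma^2$.

### 3.1 The smoothing kernel

We work with $2\pi$-periodic functions. Their Fourier coefficients are $\hat f_k=\frac1{2\pi}\int f(x)e^{-ikx}dx$, and integrals and convolutions are taken over one period. Let

$$\kappa(z)=\frac1{2h(1+\cosh(z/h))},\qquad K(z)=\sum_{j\in\mathbb Z}\kappa(z+2\pi j).$$

On the real line, $\kappa$ is the logistic density with scale $h$. Hence $\int K=1$, and convolution with $K$ multiplies $\hat f_k$ by $\pi hk/\sinh(\pi hk)$. The mass of $K$ outside the arc $[-w,w]$ is at most

$$\eta:=2e^{-w/h}=2\Lambda^{-2}.$$

For real arguments we also have $|K'|\le K/h$ and $K\le1/h$.

The kernel is holomorphic near the strip $S=\{x+iy:|y|\le h\}$, and on this strip

$$\tfrac12K(x)\ \le\ \operatorname{Re}K(x+iy)\ \le\ |K(x+iy)|\ \le\ 2K(x). \tag{5}$$

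Indeed, $1+\cosh(u+i\phi)$ has real part $1+\cosh u\cos\phi$ and modulus $\cosh u+\cos\phi$. For $|\phi|\le1$, both lie between $\frac12(1+\cosh u)$ and $1+\cosh u$. This gives (5) for $\kappa$, and summation gives it for $K$.

### 3.2 The discretized model

We place the buffer $[0,1]$ on the circle and split the rest into a lower arc $[-2,0]$ and an upper arc $[1,2\pi-2]$. Let $r^\circ$ be the periodic function which equals $r$ on $(-\pi,\pi]$. With indicators understood as those of arcs, define

$$R=K*r^\circ,\qquad V_-=\Lambda K*\mathbf 1_{[-2,0]},\qquad V_+=\Lambda K*\mathbf 1_{[1,2\pi-2]},\qquad V=V_-+V_+,$$

$$\chi_a=K*\mathbf 1_{[-2,a]}\quad(0\le a\le1),\qquad g_0=\mathbb E\,\chi_{Q_0}.$$

Let $\mathcal L$ be the generator of $-X$, so that $\mathcal Le^{ikx}=\psi(-k)e^{ikx}$, and put

$$\mathcal Ag=\mathcal Lg+Rg'-Vg.$$

Let $P$ be the projection onto the frequencies $|k|\le n$. The discretized model is

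$$\partial_s\tilde g=P\mathcal A\tilde g+PV_-,\qquad \tilde g(0)=Pg_0. \tag{6}$$

This is a system of $2n+1$ linear differential equations for the Fourier coefficients of $\tilde g$. Its matrix is

$$A_{jk}=\psi(-k)\mathbf 1_{\{j=k\}}+ik\hat R_{j-k}-\hat V_{j-k}\qquad(|j|,|k|\le n). \tag{7}$$

**Theorem 1.** *Let $X$ be any Lévy process, let $r$ be non-decreasing, and let $Q_0\in[0,1]$ be independent of $X$. Then $f=1-K*\tilde g(1)$ satisfies*

$$F(y-\tfrac34\varepsilon)-\tfrac\delta2\ \le\ f(y)\ \le\ F(y+\tfrac34\varepsilon)+\tfrac\delta2\qquad(0\le y\le1).$$

### 3.3 Error bounds

The proof passes through an intermediate model. The reversed process $\overleftarrow X_s=X_1-X_{(1-s)-}$, $0\le s\le1$, with $X_{0-}=0$, has the same law as $X$. Let $Y$ solve

$$Y_s=y-\overleftarrow X_s+\int_0^sR(Y_u)\,du,$$

and define

$$g(s,y)=\mathbb E\Big[e^{-\int_0^sV(Y_u)du}\,g_0(Y_s)+\int_0^sV_-(Y_u)\,e^{-\int_0^uV(Y_a)da}\,du\Big].$$

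Then $0\le g\le1$. The coefficients are smooth and periodic and the noise is additive, so the derivatives of $Y$ with respect to $y$ have deterministic bounds. Hence $g$ is smooth and periodic in $y$, and the Feynman–Kac formula gives

$$\partial_sg=\mathcal Ag+V_-,\qquad g(0)=g_0. \tag{8}$$

There are two errors to bound.

- The function $g(1,y)$ differs from $\mathbb P[Q_1>y]$ because the boundaries and the speed have been smoothed. We bound this error by comparing paths.
- The solution of (6) differs from that of (8) because high frequencies have been dropped. We bound this error by an energy estimate on the strip $S$.

#### Error caused by smoothing

**Lemma 1.** *For $-\frac12\le y\le\frac32$,*

$$F(y-5w)-\tfrac\delta{50}\ \le\ 1-g(1,y)\ \le\ F(y+5w)+\tfrac\delta{50}.$$

*Proof.* Given $X$ and $Q_0$, run a lower clock with rate $V_-(Y_s)$ and an independent upper clock with rate $V_+(Y_s)$. Pay $1$ if the lower clock is the first to ring in $[0,1]$, and pay $0$ if the upper clock is the first. If neither rings, pay $\chi_{Q_0}(Y_1)$. The expected payment is $g(1,y)$.

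Let $T$ be the minimum of $1$ and the first time at which $Y\notin(-2w,1+2w)$.

*Step 1: the paths stay ordered.* Put $\overleftarrow Q_s=Q_{(1-s)-}$, with $Q_{0-}=Q_0$. Almost surely $X$ does not jump at time $1$, and then neither do $Q$, $L$ and $U$. We claim that

$$Q_1>y+4w\quad\Longrightarrow\quad Y_s<\overleftarrow Q_s-3w\ \text{ for all }s\le T. \tag{9}$$

By (1), the difference $D=\overleftarrow Q-Y$ satisfies

$$D_s=D_0+\int_0^s\big(\rho_{1-u}-R(Y_u)\big)du-dL([1-s,1])+dU([1-s,1]).$$

Let $D_0>4w$, and suppose that $\sigma=\inf\{s:D_s\le3w\}$ is at most $T$. For $0<s\le\sigma$ we have

$$Q_{1-s}=D_{s-}+Y_{s-}\ge3w-2w>0,$$

so $dL([1-\sigma,1])=0$. For almost every $u<\sigma$ we have $Q_{1-u}>Y_u+3w$. Monotonicity of $r$ then gives

$$\rho_{1-u}\ \ge\ r(Y_u+w)\ \ge\ R(Y_u)-2H\eta\ \ge\ R(Y_u)-w.$$

Therefore $D_\sigma\ge D_0-w>3w$. Right-continuity gives $D_\sigma\le3w$, and this contradiction proves (9). Exchanging the roles of the two boundaries gives

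$$Q_1<y-4w\quad\Longrightarrow\quad Y_s>\overleftarrow Q_s+3w\ \text{ for all }s\le T. \tag{10}$$

*Step 2: $Y$ stays near its exit point for a short time.* Let $\tau=\Lambda^{-1/2}$ and $T'=\min\{T+\tau,1\}$. Let $\mathcal G$ be the event that $|Y_s-Y_T|\le w$ on $[T,T']$. The drift contributes at most $H\tau\le w/2$ on this interval. By the strong Markov property and Kolmogorov's maximal inequality,

$$\mathbb P[\mathcal G^c]\le4H\tau/w^2\le\delta/100.$$

Since the jumps have size at most $1$, on $\mathcal G$ the process $Y$ stays in $[-\frac32,\frac52]$ until $T'$.

*Step 3: the payment.* Suppose that $Q_1>y+4w$ and that $\mathcal G$ occurs. By (9), $Y$ stays in $[-\frac32,1-2w]$ until $T'$, and $V_+\le\Lambda\eta$ there. So the upper clock rings before $T'$ with conditional probability at most $\Lambda\eta$. Moreover, if $T<1$, then $Y_T\le-2w$, and hence $Y\le-w$ on $[T,T']$. There are two cases.

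- If $T+\tau\le1$, then $V_-(Y)\ge\Lambda/2$ on $[T,T+\tau]$. The lower clock fails to ring by $T'$ with probability at most $e^{-\Lambda\tau/2}$.
- Otherwise $T'=1$ and $-\frac32\le Y_1\le Q_0-w$. The upper bound follows from (9) if $T=1$, and from $Y_1\le-w$ if $T<1$. Hence $\chi_{Q_0}(Y_1)\ge1-\eta$.

In both cases the conditional expected payment is at least

$$1-\Lambda\eta-e^{-\sqrt\Lambda/2}-\eta\ \ge\ 1-\delta/100.$$

Consequently $g(1,y)\ge\mathbb P[Q_1>y+4w]-\delta/50$.

If $Q_1<y-4w$ and $\mathcal G$ occurs, then (10) shows that $Y$ stays in $[2w,\frac52]$ until $T'$. Either it spends time $\tau$ in $[1+w,\frac52]$, or $T'=1$ and $Y_1\ge Q_0+w$. The same estimates bound the conditional expected payment by $\delta/100$. Thus $1-g(1,y)\ge\mathbb P[Q_1<y-4w]-\delta/50$. ∎

#### Error caused by dropping high frequencies

For periodic functions holomorphic near $S$, let

$$\langle u,v\rangle_S=\int_{-h}^h\int u(x+iy)\,\overline{v(x+iy)}\,dx\,dy .$$

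The exponentials $e^{ikz}$ are orthogonal for this inner product, and

$$\|u\|_S^2=2\pi\sum_k|\hat u_k|^2\,\frac{\sinh(2hk)}k,$$

where the weight is $2h$ for $k=0$. In particular, $P$ is an orthogonal projection. The weights increase with $|k|$, and $\sinh(2hn)\ge e^{2hn}/4$. By (4),

$$\|(1-P)u\|_{L^2}\le2\sqrt n\,\Lambda^{-2}\,\|u\|_S. \tag{11}$$

The adjoint of $\mathcal A$ on $L^2$ of the circle is $\mathcal A^*v=\mathcal L^*v-(Rv)'-Vv$, where $\mathcal L^*e^{ikx}=\psi(k)e^{ikx}$. The next lemma is the central estimate. It holds because the input translates the strip along itself, while a non-decreasing speed moves the edges of the strip inwards. The artificial drop of $r^\circ$ at $\pi$ is compensated by absorption.

**Lemma 2.** *Every trigonometric polynomial $v$ of degree at most $n$ satisfies*

$$2\operatorname{Re}\langle\mathcal A^*v,v\rangle_S\le\|v\|_S^2\qquad\text{and}\qquad\operatorname{Re}\langle\mathcal Av,v\rangle_{L^2}\le0.$$

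*Proof.* The contributions of $\mathcal L^*$ and $\mathcal L$ are non-positive because $\operatorname{Re}\psi\le0$.

Write $K_\pi(x)=K(x-\pi)$. The measure $dr^\circ$ is a positive measure of mass at most $2H$, minus an atom of the same mass at $\pi$. By (5), $\operatorname{Re}R'(x+iy)\ge-4HK_\pi(x)$ on $S$. Integrating in $y$ gives

$$\operatorname{Im}R(x+ih)=-\operatorname{Im}R(x-ih)\ \ge\ -4HhK_\pi(x). \tag{12}$$

The upper arc contains $[\pi-h,\pi+h]$. From (5) and $|K'|\le K/h$ we obtain

$$2\operatorname{Re}V(x+iy)\ \ge\ V(x)\ \ge\ \tfrac12\Lambda hK_\pi(x). \tag{13}$$

Regard $R$ as the planar vector field $(\operatorname{Re}R,\operatorname{Im}R)$. The Cauchy–Riemann equations give

$$2\operatorname{Re}\big[(Rv)'\bar v\big]=\operatorname{div}(|v|^2R).$$

The divergence theorem, periodicity and (12) therefore yield

$$-2\operatorname{Re}\langle(Rv)',v\rangle_S\le4Hh\int K_\pi(x)\big(|v(x+ih)|^2+|v(x-ih)|^2\big)dx.$$

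Let $\alpha=1/(8Hn^2)\le h$. Compare $v(x\pm ih)$ with the values of $v$ on the adjacent vertical segments of length $\alpha$ inside $S$. By the Cauchy–Schwarz inequality,

$$|v(x+ih)|^2+|v(x-ih)|^2\le\frac2\alpha\int_{-h}^h|v(x+iy)|^2dy+2\alpha\int_{-h}^h|v'(x+iy)|^2dy.$$

Since $K_\pi\le1/h$ and $\|v'\|_S\le n\|v\|_S$, it follows that

$$-2\operatorname{Re}\langle(Rv)',v\rangle_S\le64H^2n^2h\iint K_\pi(x)\,|v(x+iy)|^2dx\,dy+\|v\|_S^2.$$

By (4) and (13), the first term on the right is at most $2\operatorname{Re}\langle Vv,v\rangle_S$. This proves the first inequality.

For the second, integration by parts gives

$$\operatorname{Re}\langle Rv'-Vv,v\rangle_{L^2}=-\int(V+\tfrac12R')|v|^2,$$

and $V+\frac12R'\ge(\frac12\Lambda h-2H)K_\pi\ge0$. ∎

**Lemma 3.** *For every $y$, we have $|K*(g(1)-\tilde g(1))(y)|\le\delta/100$.*

*Proof.* Let $K_y=K(\cdot-y)$, and let $v$ solve $\partial_sv=P\mathcal A^*v$ with $v(0)=PK_y$. By (5), $\|K_y\|_S^2\le8h\int K^2\le8$. Lemma 2 and Gronwall's inequality give $\|v(s)\|_S\le\sqrt{8e}<5$ for $s\le1$.

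On $S$ we have $|R|\le2H$, $|R'|\le8H/h\le8Hn$ and $|V|\le2\Lambda$. Hence

$$\|(Rv)'+Vv\|_S\le(10Hn+2\Lambda)\|v\|_S\le15\Lambda.$$

Since $(1-P)\mathcal L^*v=0$, inequality (11) gives

$$\|(1-P)\mathcal A^*v(s)\|_{L^2}\le30\sqrt n/\Lambda,\qquad\|(1-P)K_y\|_{L^2}\le6\sqrt n/\Lambda^2.$$

All inner products below are in $L^2$. Equations (6) and (8) imply

$$\frac d{ds}\big\langle v(1-s),\,g(s)-\tilde g(s)\big\rangle=\big\langle(1-P)\mathcal A^*v(1-s),\,g(s)\big\rangle.$$

The inner product on the left vanishes at $s=0$. Therefore

$$\langle K_y,g(1)-\tilde g(1)\rangle=\langle(1-P)K_y,g(1)\rangle+\int_0^1\langle(1-P)\mathcal A^*v(1-s),g(s)\rangle\,ds.$$

As $\|g(s)\|_{L^2}\le\sqrt{2\pi}$, the absolute value is at most $100\sqrt n/\Lambda\le100\Lambda^{-3/4}\le\delta/100$. ∎

*Proof of Theorem 1.* Let $y\in[0,1]$. Average the bounds of Lemma 1 against $K_y$, which has mass at most $\eta$ outside $[y-w,y+w]$, and then apply Lemma 3. This places $f(y)$ between $F(y-6w)$ and $F(y+6w)$, up to an error $\delta/50+\eta+\delta/100\le\delta/2$. Finally, $6w=\frac34\varepsilon$. ∎

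## 4 Computational Cost

We count bit operations on a random access machine. The algorithm is given $H$ and can read the following numbers to any requested number of digits:

- $\psi(k)$ and $\mathbb Ee^{ikQ_0}$ for the integers $|k|\le n$, and $\mathbb EQ_0$;
- the breakpoints and polynomial coefficients of $r$.

If the Lévy triplet is given instead of $\psi$, Appendix 2 obtains the values $\psi(k)$ from local moments of the Lévy measure within the same cost.

### 4.1 Solving the discretized model

**Theorem 2.** *Let $X$ be any Lévy process, and let $Q_0\in[0,1]$ be independent of $X$. Suppose that the normalized speed $r$ is non-decreasing and consists of at most $m$ polynomial pieces of degree less than $m$, with coefficients bounded by $H$ in absolute value. Then a deterministic algorithm computes a discrete $(\varepsilon,\delta)$-approximation of $\mu$ with*

$$\frac1\varepsilon\Big(m\log\frac H{\varepsilon\delta}\Big)^{\mathcal O(1)}$$

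*bit operations. In particular, Wasserstein error $\varepsilon$ costs $\varepsilon^{-1}(m\log(2H/\varepsilon))^{\mathcal O(1)}$ bit operations. All implied constants are absolute.*

The proof uses two tools. The first is interpolation on a disc $D$. Let $2D$ be the concentric disc of twice the radius. Let $\zeta_1,\dots,\zeta_d$ be equally spaced points on $\partial D$, with Lagrange polynomials $\ell_1,\dots,\ell_d$. For every matrix-valued function $\varphi$ holomorphic on $2D$,

$$\sup_D|\ell_a|\le1,\qquad\sup_D\Big\|\varphi-\sum_a\ell_a\,\varphi(\zeta_a)\Big\|\le4\cdot2^{-d}\sup_{2D}\|\varphi\|. \tag{14}$$

For the unit disc, the first bound follows from $\ell_a(\zeta)=\frac1d\sum_{j<d}(\zeta/\zeta_a)^j$. The second follows from Cauchy's estimates, because interpolation at the roots of unity maps $\zeta^j$ to $\zeta^{j\bmod d}$.

The second tool is proved in Appendix 1. Call a matrix $A$ *dissipative* if $\operatorname{Re}\langle Ax,x\rangle\le0$ for all $x$. If its dimension is a power of two, repeated halving of the index set gives a binary tree of blocks. We say that $A$ has *hierarchical rank $q$* if, for every block with halves $I'$ and $I''$, the submatrices $A_{I'I''}$ and $A_{I''I'}$ are products of two factors with inner dimension $q$.

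**Lemma 4.** *Let $A$ be a dissipative $N\times N$ matrix of hierarchical rank $q$, given by its diagonal and its factors, and let $v\in\mathbb C^N$. Let $B\ge4$ bound $N$, $q$, $\|A\|$, $\|v\|$ and the norms of the factors. Then $e^Av$ can be computed to Euclidean error $1/B$ with $N(q\log B)^{\mathcal O(1)}$ bit operations.*

*Proof of Theorem 2.* Let $c(s)$ and $b$ be the coefficient vectors of $\tilde g(s)$ and $PV_-$. Both $c(0)$ and $b$ are explicit in the input data, and $\|c(0)\|\le1$, $\|b\|\le\Lambda$. By (6),

$$\binom{c(1)}{\Lambda}=e\cdot\exp(A_1)\binom{c(0)}{\Lambda},\qquad A_1=\begin{pmatrix}A&b/\Lambda\\0&0\end{pmatrix}-\mathrm{Id}.$$

Before subtracting the identity, we pad with zeros to a dimension $N\le8n$ which is a power of two. Lemma 2 shows that $\operatorname{Re}\langle A_1x,x\rangle\le-\frac12\|x\|^2$.

Hence every matrix $A_2$ whose entries are within $\Lambda^{-4}$ of those of $A_1$ is dissipative. Duhamel's formula gives $\|e^{A_1}-e^{A_2}\|\le N\Lambda^{-4}$. We construct such a matrix with small hierarchical rank.

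Let $u$ be $r^\circ$ or $\Lambda\mathbf 1_{[1,2\pi]}$, so that $K*u$ is $R$ or $V$. The function $u$ has at most $m+2$ breakpoints $x$. Write $[u^{(a)}](x)$ for the jump of its $a$-th derivative at $x$. Integration by parts gives, for $k\ne0$,

$$\widehat{(K*u)}_k=\sum_xe^{-ikx}\varphi_x(k),\qquad\varphi_x(\zeta)=\frac h{2i\sinh(\pi h\zeta)}\sum_{a<m}\frac{[u^{(a)}](x)}{(i\zeta)^a}.$$

Since $|\sinh\zeta|\ge|\operatorname{Re}\zeta|$, each $\varphi_x$ is holomorphic and bounded by $(m\Lambda)^{\mathcal O(m)}$ on $|\operatorname{Re}\zeta|\ge\frac12$.

Consider a submatrix with rows $j>j_0$ and columns $k\le j_0$. Split the rows into $\mathcal O(\log N)$ groups according to $2^l\le j-j_0<2^{l+1}$. Each group lies in the disc $D$ with center $j_0+\frac32\,2^l$ and radius $2^{l-1}$. For $\zeta\in2D$ we have $\operatorname{Re}(\zeta-k)\ge\frac12$. By (14), the approximation

$$\varphi_x(j-k)\approx\sum_{a=1}^d\ell_a(j)\,\varphi_x(\zeta_a-k)$$

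has error at most $\Lambda^{-6}/m$ for some $d=\mathcal O(m\log(m\Lambda))$. It is an explicit factorization of rank $d$ on this group. Submatrices with rows $j\le j_0$ and columns $k>j_0$ are treated symmetrically.

The factors $e^{-i(j-k)x}$, and $ik$ in (7), only rescale rows and columns. The column $b/\Lambda$ adds at most one to the rank. We obtain $A_2$ with hierarchical rank $(m\log\Lambda)^{\mathcal O(1)}$, at cost $N(m\log\Lambda)^{\mathcal O(1)}$.

Apply Lemma 4 with $B=(m\Lambda)^{\mathcal O(m)}$ sufficiently large. This gives $c(1)$ with error at most $10N\Lambda^{-3}$, and therefore $f$ with uniform error at most $10N^{3/2}\Lambda^{-3}<\delta/4$. One fast Fourier transform then gives real numbers $f_j$ within $\delta/2$ of $f(y_j)$ at the points $y_j=2\pi j/N$. The spacing of these points is less than $\varepsilon/4$.

For $0\le x<1$, let $F_\nu(x)$ be $\max\{f_j:0\le y_j\le x\}$, clipped to $[0,1]$. Put $F_\nu=0$ on $(-\infty,0)$ and $F_\nu=1$ on $[1,\infty)$. This is a distribution function. Theorem 1 and the monotonicity of $F$ give (2). The Wasserstein statement follows from (3), with both tolerances set to $\varepsilon/3$. ∎

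### 4.2 A lower bound

A standard packing argument shows that the dependence on $\varepsilon$ is optimal up to logarithms, whatever the format of the output.

**Theorem 3.** *Consider M/G/1 queues with buffer size, speed and arrival rate $1$, and with $Q_0=t=\frac14$. Fix any encoding of distributions by bit strings. For every sufficiently small $\varepsilon$, there is a job size distribution for which every string encoding a law within Wasserstein distance $\varepsilon$ of the law of $Q_t$ has length $\Omega(1/\varepsilon)$.*

*Proof.* Take job sizes in $(\frac12,\frac34]$. If no job arrives by time $t$, then $Q_t=0$. If exactly one arrives, $Q_t$ equals its size. Every further job fills the buffer, so with two or more arrivals $Q_t$ depends only on the arrival times. The distance between two transient laws is therefore $\frac14e^{-1/4}>\frac16$ times the distance between the job size laws.

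Split $(\frac12,\frac34]$ into $k=\lfloor1/(400\varepsilon)\rfloor$ equal cells. In each cell, place mass $1/k$ either at the midpoint or at the right endpoint. By the Gilbert–Varshamov bound, there are at least $e^{k/8}$ such laws of which any two differ in at least $k/4$ cells. Each differing cell contributes $1/(8k^2)$ to their distance.

The transient laws are thus more than $1/(192k)>2\varepsilon$ apart. They need $e^{k/8}$ different strings, and one of these has length $\Omega(k)$. ∎

### 4.3 Infinite buffers

A queue with an infinite buffer agrees with the queue with buffer size $M$ as long as its workload stays below $M$. Truncation therefore adds at most

$$p_M=\mathbb P\Big[\sup_{s\le t}Q_s\ge M\Big]$$

to $\delta$. For light tails, a logarithmic $M$ suffices. In this subsection $X$ is the original, unclipped input.

**Corollary 1.** *Fix a queue with an infinite buffer, constant speed $r$ and bounded $Q_0$. Suppose that $\mathbb Ee^{\theta(X_1-r)}\le1$ for some $\theta>0$. Given the input data of its finite-buffer truncations, an $(\varepsilon,\delta)$-approximation of the law of $Q_t$ with Wasserstein error at most $2\varepsilon+\delta$ can be computed with $\varepsilon^{-1}\log^{\mathcal O(1)}((2+t)/\varepsilon\delta)$ bit operations. The constants depend on the queue.*

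*Proof.* Let $Z_s=X_s-rs$. Then $\sup_{s\le t}Q_s\le Q_0+\max_{0\le j\le t}(\xi_j+\xi_j')$, where $j$ runs over integers and

$$\xi_j=\sup_{j\le u\le s\le j+1}(Z_s-Z_u),\qquad\xi_j'=\sup_{s\ge j+1}(Z_s-Z_{j+1}).$$

For each $j$, these two variables are independent. Since $e^{\theta Z}$ is a supermartingale, $\mathbb P[\xi_j'>x]\le e^{-\theta x}$.

Let $Z^\circ$ be $Z$ without its jumps below $-1$. Then $\xi_0\le2\sup_{s\le1}|Z_s^\circ|$ and $\mathbb Ee^{\theta|Z_1^\circ|}<\infty$. Doob's inequality gives $\mathbb Ee^{\theta\xi_0/2}<\infty$. Hence $p_M\le C(1+t)e^{-\theta M/2}$.

The Wasserstein error of truncation is at most $Mp_M+\int_M^\infty p_x\,dx$. This is below $\delta/2$ for some $M\ge1$ of order $\log((2+t)/\delta)$. Rescale the buffer to size $1$, which gives $H=\mathcal O(1+t)$, and apply Theorem 2 with tolerances $\varepsilon/M$ and $\delta/(2M)$. ∎

## 5 Conclusion

For finite-buffer queues with arbitrary Lévy input and a non-decreasing speed made of boundedly many polynomial pieces of bounded degree, a transient distribution with guaranteed Wasserstein error $\varepsilon$ costs $1/\varepsilon$ bit operations in the worst case, up to logarithmic factors. Long horizons, heavy load and very small probabilities affect only these factors. Neither a density nor a smoothing property of the input is required.

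The result concerns asymptotic cost. Our constants and logarithmic powers are large, and we have not implemented the algorithm. Speeds which decrease with the workload are not covered, since both the path comparison and the strip estimate use monotonicity. For an arbitrary non-decreasing speed, Theorem 1 still gives a model of nearly linear dimension, but we do not know whether it can be solved in nearly linear time.

## Appendix

### Appendix 1: The exponential of the discretized model

We prove Lemma 4. The notation is local to this appendix. We use a recursion for resolvents in the spirit of [9], with piecewise interpolation to keep the precision low. Let $N=2^\nu$. The letter $c$ denotes absolute constants, which may change from line to line.

**The recursion.** Form an $N\times p$ matrix $U$, with $p=2q\nu+1$, whose first column is $v$. Reserve $2q$ further columns for each level of the tree. If $A_{I'I''}=F_1F_2^*$ and $A_{I''I'}=F_3F_4^*$, put $(F_1,F_4)$ into the rows $I'$ of these columns and $(F_2,F_3)$ into the rows $I''$.

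Write $U_I$ for the rows of $U$ in a block $I$, and $A_I$ for the principal submatrix on $I$. Then

$$A_I=\operatorname{diag}(A_{I'},A_{I''})+WCW^*,\qquad W=\operatorname{diag}(U_{I'},U_{I''}),\qquad U_I=WE.$$

Here $C$ is an explicit matrix of zeros and ones with $\|C\|\le1$, and $E$ consists of two stacked $p\times p$ identity matrices. Define

$$R_I(s)=(s-A_I)^{-1},\qquad G_I=U_I^*R_IU_I,\qquad\tau_I=\operatorname{tr}R_I,\qquad\Phi_I=(G_I,\dot G_I,\tau_I),$$

where a dot denotes $d/ds$. Each $A_I$ is dissipative, so $\|R_I(s)\|\le1$ for $\operatorname{Re}s\ge1$.

Put $\Gamma=\operatorname{diag}(G_{I'},G_{I''})$. Wherever the resolvents of $I$, $I'$ and $I''$ exist, the Woodbury identity gives

$$M:=(1-C\Gamma)^{-1}=1+CW^*R_IW,\qquad R_IU_I=\operatorname{diag}(R_{I'}U_{I'},R_{I''}U_{I''})\,ME. \tag{15}$$

We also have $\det(s-A_I)=\det(s-A_{I'})\det(s-A_{I''})\det(1-C\Gamma)$. It follows that

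$$G_I=E^*\Gamma ME,\qquad\dot G_I=E^*(1+\Gamma MC)\dot\Gamma ME,\qquad\tau_I=\tau_{I'}+\tau_{I''}-\operatorname{tr}(MC\dot\Gamma). \tag{16}$$

Suppose that the three resolvents have norm at most $2$ at a point $s$. Then all quantities in (16), including $M$, are bounded by $B^c$. By a Neumann series, errors of size $\beta\le B^{-c}$ in $\Phi_{I'}(s)$ and $\Phi_{I''}(s)$ cause errors of at most $B^c\beta$ in $M(s)$ and $\Phi_I(s)$.

**A test for interpolation.** For an interval $J$ on the line $\operatorname{Re}s=1$ with midpoint $s_J$ and length $l$, let

$$D_J=\{s:|s-s_J|\le l\},\qquad\omega_I(J)=l\operatorname{Re}\tau_I(s_J+l/2).$$

Halving an interval gives discs contained in the original disc.

**Lemma 5.** *(a) If $\omega_I(J)\le\frac1{50}$, then $\|R_I\|\le2$ on $2D_J$. (b) We have $0\le\omega_I(J)\le l|I|$, and the sum of $\omega_I(J)$ over a partition of the line into intervals of length $l$ is at most $6|I|$.*

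*Proof.* Let $\lambda_j$ be the eigenvalues of $A_I$, with multiplicity. Put $a_j=1-\operatorname{Re}\lambda_j\ge1$ and $d_j=|s_J+l/2-\lambda_j|$. Then

$$\omega_I(J)=\sum_j\frac{l\,(a_j+l/2)}{d_j^2}.$$

Each summand lies in $[0,l]$. Summed over $J$, it is a Riemann sum of a unimodal function with integral $\pi$ and maximum at most $2/l$. That sum is at most $\pi+2$, which proves (b).

Under the hypothesis of (a), we have $d_j\ge5l$. Hence $|s-\lambda_j|\ge d_j/2$ on $2D_J$. Consider

$$b(s)=\prod_j\frac{s-\lambda_j}{s-(2-\bar\lambda_j)}.$$

By Cramer's rule, $bR_I$ is holomorphic and bounded on $\operatorname{Re}s\le1$. Its norm is at most $1$ on the boundary line, and therefore on the whole half-plane. For $s\in2D_J$ with $\operatorname{Re}s<1$, we get

$$\|R_I(s)\|^2\le|b(s)|^{-2}=\prod_j\Big(1+\frac{4(1-\operatorname{Re}s)a_j}{|s-\lambda_j|^2}\Big)\le e^{32\,\omega_I(J)}<2.$$

For $\operatorname{Re}s\ge1$ the bound is already known. ∎

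**The upward pass.** We have $(s-A)^{-1}=s^{-1}+\mathcal O(B|s|^{-2})$ for $|s|\ge2B$. So Laplace inversion gives

$$\Big\|e^Av-\frac1{2\pi i}\int_{1-i\Omega}^{1+i\Omega}e^s(s-A)^{-1}v\,ds\Big\|\le\frac1{2B} \tag{17}$$

for a power of two $\Omega=\mathcal O(B^3)$. Let $d=C_0\lceil\log_2B\rceil^2$, where $C_0$ is a large absolute integer.

For each block $I$, from the leaves to the root, we construct a dyadic partition $\mathcal P_I$ of the segment in (17). On each disc $D_J$ with $J\in\mathcal P_I$, we construct a polynomial approximation of $\Phi_I$.

1. Start from the common refinement of $\mathcal P_{I'}$ and $\mathcal P_{I''}$. For a leaf, start from the whole segment.
2. Compute $\omega_I(J)$ to accuracy $1/200$. Halve $J$ if the result exceeds $3/200$, and repeat with the halves.
3. For each final interval $J$, interpolate $\Phi_I$ at $d$ equally spaced points of $\partial D_J$. Call these points the *nodes of $I$*.

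In steps 2 and 3, values are obtained from (16) and the approximations for $I'$ and $I''$. For a leaf they are computed directly.

Every final interval satisfies Lemma 5(a). Every evaluation point lies in a final disc of $I'$ and in one of $I''$. It also lies in a final disc of $I$ or in the half-plane $\operatorname{Re}s\ge1$. So all three resolvents have norm at most $2$ there.

Let $\beta_I$ be the largest error of the approximation of $\Phi_I$ on its discs. By (14) and the stability of (16),

$$\beta_I\le B^c\big(d\max\{\beta_{I'},\beta_{I''}\}+2^{-d}\big),$$

where the maximum is $0$ for a leaf. Induction gives $\beta_I\le(dB)^{c(\nu+1)}2^{-d}$. For large $C_0$, this is below any prescribed fixed power of $1/B$. At each stage of the induction, this justifies both the stability estimate and the accuracy required in step 2.

A halved interval has $\omega_I(J)>1/100$. By Lemma 5(b), at most $600|I|$ intervals of each length are halved, and only $\mathcal O(\log B)$ lengths occur. Thus

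$$|\mathcal P_I|\le|\mathcal P_{I'}|+|\mathcal P_{I''}|+\mathcal O(|I|\log B),\qquad\text{so}\qquad|\mathcal P_I|=\mathcal O(|I|\log^2B).$$

**The downward pass.** We represent the part of the result which belongs to a block $I$ in the form

$$y_I=\sum_{s\text{ node of }I}R_I(s)U_I\,x_s,\qquad x_s\in\mathbb C^p,$$

and store only the weights $x_s$.

At the root, replace $(s-A)^{-1}v$ in (17) by its interpolant on each interval of the partition. By (14), the error is at most $B^c2^{-d}$. Each weight is then the first unit vector multiplied by an elementary integral $\frac1{2\pi i}\int_Je^s\ell_a(s)\,ds$. The total weight $\sum_s\|x_s\|$ is at most $dB^c$.

To pass from $I$ to its halves, split $M(s)Ex_s$ into two vectors $x_s',x_s''\in\mathbb C^p$. By (15), the part of $y_I$ on $I'$ is $\sum_sR_{I'}(s)U_{I'}x_s'$.

Each node $s$ of $I$ belongs to an interval contained in some $J'\in\mathcal P_{I'}$, so $s\in D_{J'}$. Replace $R_{I'}(s)$ by its interpolant on $D_{J'}$. This amounts to adding $\ell_a(s)x_s'$ to the weight of the $a$-th node of $J'$. Treat $I''$ in the same way. At a leaf, evaluate $y_I$ directly.

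One such step multiplies the total weight by at most $dB^c$. It causes an error of at most $B^c(\beta_{I'}+\beta_{I''}+2^{-d})$ times the total weight. Summed over all blocks, these errors and the interpolation error at the root are at most $(dB)^{c(\nu+1)}2^{-d}$. For large $C_0$ this is less than $1/(2B)$. Together with (17), this gives the accuracy claimed in Lemma 4.

**The cost.** There are $\mathcal O(N\log^3B)$ intervals in total. Each needs a number of operations polynomial in $p$ and $d$. The only matrices which are inverted have norm and inverse norm at most $B^c$. Each evaluation, interpolation and weight can therefore be computed to absolute error $2^{-d}$ with $(pd)^{\mathcal O(1)}$ bit operations. These rounding errors enter the estimates in the same way as the interpolation errors. The total is $N(q\log B)^{\mathcal O(1)}$ bit operations, which proves Lemma 4. ∎

### Appendix 2: Calculating the characteristic exponent

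After clipping and normalization,

$$\psi(k)=ik\,\mathbb EX_1-\tfrac12\sigma^2k^2+\int_{[-1,1]}(e^{ikx}-1-ikx)\,\Pi(dx),$$

where $\sigma^2$ is the Gaussian variance and $\Pi$ is the Lévy measure. Choose a power of two $N\in[8n,16n)$, put $\Delta=2\pi/N$, and let $C_j$ be the half-open cell of length $\Delta$ centered at $j\Delta$. Suppose that we can read $\mathbb EX_1$, $\sigma^2$ and the local moments

$$m_{j,a}=\int_{C_j}(x-j\Delta)^a\,\Pi(dx),$$

where $a\ge2$ if $j=0$. For an M/G/1 queue, these are integrals of polynomials against the job size distribution.

The central cell contributes $\sum_{a\ge2}(ik)^am_{0,a}/a!$. The other cells contribute

$$\sum_{a\ge0}\frac{(ik)^a}{a!}\sum_{j\ne0}e^{ikj\Delta}m_{j,a}\;-\;\sum_{j\ne0}\big((1+ikj\Delta)m_{j,0}+ik\,m_{j,1}\big).$$

For $|k|\le n$ we have $|k(x-j\Delta)|\le1$ on $C_j$. Moreover $\int x^2\,\Pi(dx)\le H$, so the mass of $\Pi$ outside the central cell is at most $4H/\Delta^2$. Hence $\mathcal O(\log\Lambda)$ values of $a$ suffice for accuracy $\Lambda^{-4}$. For each $a$, the first sum over $j$ is one discrete Fourier transform of length $N$. All the required values of $\psi$ are thus obtained with $n\log^{\mathcal O(1)}\Lambda$ bit operations.
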